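# One Identity Suffices: An Elementary Proof of Context-Relation Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient step that changes one fact should also change the facts logically tied to it. Chang, Mucsányi, and Oh (2026) formalize this demand as Systematic Linear Propagation (SLP). Their main theorem says that SLP forces features to factor into entity-pair and relation components, and its proof uses seven lemmas and Maschke's theorem. We prove it by writing the factors down and expanding one product of sums and differences. The result has two blocks, each carrying a single pure tensor. We also recover the equivariance and irreducibility that the original proof supplies beyond its statement. The same identity proves their theorem on converse, and their collapse theorem for conjunction reduces to one chain of equalities. Only elementary linear algebra is used.

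## 1. Introduction

Language models acquire and revise facts through small parameter updates. These updates often fail to reach a fact's logical consequences, such as its reversal or its negation (Berglund et al., 2023; Cohen et al., 2024; Qin et al., 2024). To first order, the effect of an update on a query is governed by the gradient of that query's score. Logical consistency thus becomes a condition on gradients.

Chang et al. (2026) make this condition precise as **Systematic Linear Propagation (SLP)**. Their main theorem, the Context-Relation Factorization, says that SLP splits the feature space into tensor-product blocks, with negation acting on the relation factors only. Their proof first analyzes the linear dependencies among features and lifts entity renaming to the feature space. It then decomposes the resulting representation and classifies equivariant maps between tensor products. The factors appear only at the end, and not explicitly.

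This raises a question: **can the factors be written down in advance?** They can. We define a factorized feature map directly from the symbols, with no reference to the model. The identity

$$
(a+a')\otimes(b+b')+(a-a')\otimes(b-b')=2\,(a\otimes b+a'\otimes b') \tag{1}
$$

then shows that every SLP feature map is this one, up to a linear change of coordinates. To check Eq. 1, expand the left side: the cross terms cancel.

This proves the main theorem in a stronger form (Theorem 1). We also give direct proofs of the two companion results, on converse (Theorem 2) and conjunction (Theorem 3). The theorem numbers match those of Chang et al. None of their lemmas, and no theorem of representation theory, is assumed.

## 2. Problem Formulation

We recall the setting of Chang et al. (2026): relations (Sec. 2.1), features (Sec. 2.2), and SLP (Sec. 2.3).

### 2.1. Preliminary: Relation Algebra

Fix a finite set $E$ of entities. For a relation $r\subseteq E\times E$, its negation and converse are

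$$
\neg r=(E\times E)\setminus r,\qquad r^\smile=\{(t,h):(h,t)\in r\}.
$$

These are commuting involutions. Throughout, $\mathcal R$ is a set of relations closed under both.

### 2.2. Queries and Linearized Features

The set of queries is $Q=E\times\mathcal R\times E$. The feature $\phi_q=\phi(h,r,t)$ of $q=(h,r,t)$ is the gradient of its score at a fixed parameter value. For our purposes, $\phi$ may be any map from $Q$ to a real vector space. We write $W=\operatorname{span}\{\phi_q:q\in Q\}$.

### 2.3. Systematic Linear Propagation

Negation and converse act on queries by

$$
\neg(h,r,t)=(h,\neg r,t),\qquad \operatorname{rev}(h,r,t)=(t,r^\smile,h).
$$

The **logical family** of $q$ is $\{q,\neg q,\operatorname{rev}q,\neg\operatorname{rev}q\}$. The families partition $Q$.

**Definition 1 (Logical equivariance).** A vector-valued map $\phi$ on $Q$ is *logically equivariant* if $\phi_{\neg q}=-\phi_q$ and $\phi_{\operatorname{rev}q}=\phi_q$ for every $q$.

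**Definition 2 (SLP).** The map $\phi$ satisfies *SLP* if it is logically equivariant and $(\phi_q)_{q\in B}$ is linearly independent for some set $B$ containing exactly one query from each family.

A logically equivariant map is constant up to sign on each family, so its values on $B$ span all its values. Under SLP, therefore, $(\phi_q)_{q\in B}$ is a basis of $W$.

## 3. SLP Determines a Two-Block Factorization

Sec. 3.1 states the main theorem and displays its factors. Sec. 3.2 treats converse.

### 3.1. Sums and Differences Give the Factors

Let $G_E=\operatorname{Sym}(E)$ and $H=G_E\times\{\pm1\}$. An element $(\sigma,\epsilon)\in H$ acts on a query by renaming both entities with $\sigma$ and, if $\epsilon=-1$, negating the relation.

**Theorem 1 (Context-Relation Factorization (Proof in App. A)).** *If $\phi$ satisfies SLP, there are finitely many real vector spaces $C_i,R_i$, maps $u_{i,k}:E\times E\to C_i$ and $v_{i,k}:\mathcal R\to R_i$, and a linear isomorphism $W\cong\bigoplus_i(C_i\otimes R_i)$ under which*

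$$
\phi(h,r,t)=\bigoplus_i\sum_{k=1}^{m_i}u_{i,k}(h,t)\otimes v_{i,k}(r),\qquad v_{i,k}(\neg r)=-v_{i,k}(r). \tag{2}
$$

*More precisely:*

**(a) Two blocks.** *There is such a factorization with two blocks and $m_i=1$.*

**(b) Equivariance.** *The space $W$ has a unique linear $H$-action with $g\phi_q=\phi_{g\cdot q}$. In (a), $G_E$ acts linearly on each $C_i$, we have $u_{i,1}(\sigma h,\sigma t)=\sigma u_{i,1}(h,t)$, and $(\sigma,\epsilon)$ acts on each block as $\sigma\otimes\epsilon I$.*

**(c) Irreducible blocks.** *The factorization can be refined so that every $C_i$ is irreducible and every $R_i$ is one-dimensional, keeping $m_i=1$ and the properties in (b).*

The statement through Eq. 2 is Theorem 1 of Chang et al. Read literally, it follows from a single formula. Negation equivariance gives

$$
\phi(h,r,t)=\sum_{s\in\mathcal R}\tfrac12\phi(h,s,t)\otimes\bigl(\mathbf 1[r=s]-\mathbf 1[r=\neg s]\bigr) \tag{3}
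$$

in the one block $W\otimes\mathbb R$. However, Eq. 3 stores the relation labels inside the context space, and the original proof delivers more: equivariant factors in irreducible blocks. Parts (b) and (c) cover that stronger content. The two-block form and the conclusion $m_i=1$ go beyond it.

Here are the factors for (a). Let $(e_{h,t})$ and $(e_r)$ be the standard bases of $\mathbb R^{E\times E}$ and $\mathbb R^{\mathcal R}$. Put $d_r=e_r-e_{\neg r}$ and

$$
u^\pm(h,t)=e_{h,t}\pm e_{t,h},\qquad v^\pm(r)=d_r\pm d_{r^\smile}. \tag{4}
$$

Let $C^\pm$ and $R^\pm$ be the spans of the values of $u^\pm$ and $v^\pm$. Thus $C^+$ and $C^-$ are the symmetric and the antisymmetric $E\times E$ matrices. We show that, in suitable coordinates, every SLP feature map equals

$$
\psi(h,r,t)=u^+(h,t)\otimes v^+(r)+u^-(h,t)\otimes v^-(r). \tag{5}
$$

The reason is that Eq. 1 turns $\psi_q$ into a signed sum over the logical family of $q$. Logical equivariance says that the same signed sum of features is a fixed multiple of $\phi_q$.

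### 3.2. The Same Identity Aligns the Parities

In Eq. 5, a symmetric context is paired with a relation factor that is even under converse, and an antisymmetric context with an odd one. This pairing can be arranged in any factorization.

**Theorem 2 (Symmetric-Antisymmetric Alignment (Proof in App. B)).** *Suppose $\phi$ has a factorization as in Eq. 2 and $\phi_{\operatorname{rev}q}=\phi_q$ for all $q$. Then its component in each block splits as $\phi_i=\phi_i^++\phi_i^-$, where $\phi_i^\pm$ is a finite sum of terms $u(h,t)\otimes v(r)$ with*

$$
u(t,h)=\pm u(h,t),\qquad v(r^\smile)=\pm v(r).
$$

## 4. Conjunction Collapses Without a Bilinear Extension

Chang et al. approach relational composition through conjunction. Let $Q^\wedge$ be the closure of $Q$ under $\neg$ and $\wedge$, and let $\phi$ now be defined on $Q^\wedge$. They call $\phi$ *conjunction-faithful* if $\phi_{p\wedge q}=F(\phi_p,\phi_q)$ for a symmetric, idempotent operation $F$. We need only two immediate consequences,

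$$
\phi_{p\wedge q}=\phi_{q\wedge p},\qquad \phi_{p\wedge p}=\phi_p\qquad(p,q\in Q^\wedge), \tag{6}
$$

together with their assumption that conjunction preserves linear dependencies.

**Assumption 1 (Kernel stability).** Whenever a finite sum $\sum_j a_j\phi_{p_j}$ vanishes, with $p_j\in Q^\wedge$, so does $\sum_j a_j\phi_{p_j\wedge q}$ for every $q\in Q^\wedge$.

The original argument first extends conjunction to a symmetric bilinear operator on the span of the features. That step can be skipped, because only one dependency matters.

**Theorem 3 (Structural Collapse of Linear Conjunction).** *Under Eq. 6 and Assumption 1, if $\phi_{\neg p}=-\phi_p$ for all $p\in Q^\wedge$, then $\phi$ vanishes on $Q^\wedge$.*

*Proof.* Assumption 1 applied to $\phi_p+\phi_{\neg p}=0$ gives $\phi_{p\wedge q}=-\phi_{\neg p\wedge q}$ for every $q$. Use this with $q=p$ and then with $q=\neg p$, together with Eq. 6:

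$$
\phi_p=\phi_{p\wedge p}=-\phi_{\neg p\wedge p}=-\phi_{p\wedge\neg p}=\phi_{\neg p\wedge\neg p}=\phi_{\neg p}=-\phi_p .
$$

Hence $\phi_p=0$. ∎

The chain applies to compound $p$ directly, including formulas such as $\neg(p_1\wedge p_2)$. If the sign rule is imposed only on atoms, the chain shows that atomic features vanish. Assumption 1 then extends this to conjunctions of atoms, which are the formulas treated by the original induction.

## 5. Related Work

**Systematic Linear Propagation.** The framework and the three original theorems are due to Chang et al. (2026), whose proofs are the only earlier ones we know. From them we take the linear extension of $\phi$ to $\mathbb R^{E\times E}\otimes\mathbb R^{\mathcal R}$ and the idea of matching parities, which they carry out in spaces of equivariant maps. The conflict between idempotence and a sign flip is also their observation. On the empirical side, Qin et al. (2024) relate the propagation of edits to gradient similarity and report that facts and their negations have very similar gradients.

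**Tensor Models of Relations.** Binding by tensor products goes back to Smolensky (1990). A close relative of Eq. 5 is the ComplEx score of Trouillon et al. (2016). It weights the symmetric and antisymmetric parts of an entity pair by the real and imaginary parts of a relation embedding. There the pairing is a modeling choice, while here it is derived from SLP.

**Averaging over a Finite Group.** Our tools are classical. The signed sum over a family is, up to scale, the projection attached to a character of the Klein four-group. Eq. 1 is the usual description of the even part of a tensor product. Splitting by orthogonal complements is a standard proof of complete reducibility. See Serre (1977) for the projection and the splitting. Our contribution is to observe that the signed sum is already the required factorization.

## 6. Discussion

**Why the Proof Shortens.** The original argument works inside the unknown space $W$, where each symmetry must be shown to be well defined. We work in a coordinate space where the symmetries are visible, and transfer them through one isomorphism.

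| Ingredient in Chang et al. (2026) | Replacement |
|---|---|
| Five lemmas constructing the $H$-action on $W$ | Permuting the vectors $e_{h,t}$ |
| Decomposition of $H$-representations | Explicit blocks, with orthogonal complements needed only for (c) |
| Classification of equivariant maps on tensor products | Eq. 1 |
| Involutions on spaces of equivariant maps (Theorem 2) | Eq. 1 again |
| Bilinear extension and induction (Theorem 3) | One chain of equalities |

**Scope and Open Questions.** As in the original theorem, the isomorphism is linear and need not preserve inner products. This is unavoidable, since every invertible linear map preserves SLP. The factorization therefore does not determine the angles between gradients of different families. Yao et al. (2026) discuss more generally why such claims should specify the allowed coordinate changes. We do not address whether training produces features close to Eq. 5 in well-conditioned coordinates.

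## 7. Conclusion

Up to a linear isomorphism, SLP admits only the feature map of Eq. 5. Once that map is written down, the factorization theorem follows by expanding a product. The same expansion gives the alignment under converse, and the collapse of conjunction needs just one linear dependency.

## Impact Statement

This work simplifies existing proofs. It introduces no model or dataset and makes no new empirical claim.

## A. Proof of Theorem 1

We prove the three parts in order. Part (a) already gives Eq. 2, and parts (b) and (c) are read off from its coordinates. Recall that $d_r=e_r-e_{\neg r}$ and

$$
u^\pm(h,t)=e_{h,t}\pm e_{t,h},\qquad v^\pm(r)=d_r\pm d_{r^\smile},\qquad \psi=u^+\otimes v^++u^-\otimes v^- .
$$

Since negation and converse are commuting involutions,

$$
u^\pm(t,h)=\pm u^\pm(h,t),\qquad v^\pm(r^\smile)=\pm v^\pm(r),\qquad v^\pm(\neg r)=-v^\pm(r). \tag{7}
$$

*Proof.* **(a) Two blocks.** Let

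$$
X=(C^+\otimes R^+)\oplus(C^-\otimes R^-)\subseteq\mathbb R^{E\times E}\otimes\mathbb R^{\mathcal R},
$$

where the sum is direct because $C^+\cap C^-=0$. The values of $\psi$ span $X$, since

$$
\psi(h,r,t)\pm\psi(t,r,h)=2\,u^\pm(h,t)\otimes v^\pm(r).
$$

By Eq. 7, $\psi$ is logically equivariant, so $(\psi_q)_{q\in B}$ already spans $X$.

Define a linear map $\Phi:\mathbb R^{E\times E}\otimes\mathbb R^{\mathcal R}\to W$ by $\Phi(e_{h,t}\otimes e_r)=\frac18\phi(h,r,t)$. For $q=(h,r,t)$, Eq. 1 gives $\psi_q=2(e_{h,t}\otimes d_r+e_{t,h}\otimes d_{r^\smile})$. Hence

$$
\Phi(\psi_q)=\tfrac14\bigl(\phi_q-\phi_{\neg q}+\phi_{\operatorname{rev}q}-\phi_{\neg\operatorname{rev}q}\bigr)=\phi_q .
$$

So $\Phi$ sends the spanning list $(\psi_q)_{q\in B}$ of $X$ to the basis $(\phi_q)_{q\in B}$ of $W$. That list is therefore independent too, and $\Phi|_X:X\to W$ is an isomorphism. Its inverse carries $\phi$ to $\psi$, which has the form of Eq. 2 with two blocks and $m_i=1$.

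**(b) Equivariance.** Let $G_E$ act by $\sigma e_{h,t}=e_{\sigma h,\sigma t}$. Then $\sigma u^\pm(h,t)=u^\pm(\sigma h,\sigma t)$, so $C^\pm$ is invariant. Let $(\sigma,\epsilon)$ act on $X$ as $\sigma\otimes\epsilon I$. The last identity in Eq. 7 gives $g\psi_q=\psi_{g\cdot q}$ for all $g\in H$. Through $\Phi|_X$, this becomes an action on $W$ with $g\phi_q=\phi_{g\cdot q}$. It is unique because the features span $W$.

**(c) Irreducible blocks.** Permutations act orthogonally on $C^\pm$, so the orthogonal complement of an invariant subspace is invariant. By induction on dimension, $C^\pm=\bigoplus_\alpha C^\pm_\alpha$ with every summand irreducible. Split $R^\pm=\bigoplus_\beta R^\pm_\beta$ into lines in any way. Then $X$ is the direct sum of the blocks $C^\pm_\alpha\otimes R^\pm_\beta$.

The component of $\psi$ in such a block is the single tensor $u^\pm_\alpha(h,t)\otimes v^\pm_\beta(r)$, where subscripts denote components. Taking components is linear and commutes with $G_E$, so Eq. 7 and the properties in (b) persist. ∎

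The computation in (a) does not require the four queries of a family to be distinct. It therefore covers $h=t$ and $r=r^\smile$ without separate cases. The second block may be zero, in which case it contributes no blocks in (c).

**Prescribed blocks.** The original proof may start from any $H$-equivariant decomposition $W\cong\bigoplus_i(C_i\otimes R_i)$ with irreducible factors. That version follows as well. Since $(\mathrm{id},-1)$ acts on $W$ as $-I$, each $R_i$ is the one-dimensional sign representation, which we identify with $\mathbb R$. Projecting Eq. 3 onto the blocks gives Eq. 2 with $u_{i,s}(h,t)=\frac12\phi_i(h,s,t)$. These maps are $G_E$-equivariant because the projections are.

## B. Proof of Theorem 2

*Proof.* Fix a block $i$ and set

$$
u_k^\pm(h,t)=\tfrac12\bigl(u_{i,k}(h,t)\pm u_{i,k}(t,h)\bigr),\qquad v_k^\pm(r)=\tfrac12\bigl(v_{i,k}(r)\pm v_{i,k}(r^\smile)\bigr).
$$

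These maps have the required parities. With $\phi_i^\pm=\sum_k u_k^\pm\otimes v_k^\pm$, Eq. 1 gives

$$
\phi_i^+(h,r,t)+\phi_i^-(h,r,t)=\tfrac12\bigl(\phi_i(h,r,t)+\phi_i(t,r^\smile,h)\bigr)=\phi_i(h,r,t),
$$

because every component of $\phi$ is invariant under $\operatorname{rev}$. ∎

The new relation factors still change sign under negation. The new context factors are $G_E$-equivariant whenever the old ones are.
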